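\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\V}{\mathcal V}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\Obs}{\mathrm{Obs}}
\newcommand{\Tar}{\mathrm{Tar}}
\newcommand{\on}{\mathrm{on}}
\newcommand{\off}{\mathrm{off}}
\allowdisplaybreaks

\title{\bf Which Causal Mechanisms Can Difference-in-Differences Identify?\\[4pt]
\Large A Graphical Criterion and When It Is Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study two-period panel data on finitely valued variables that are linked by a known acyclic causal graph with latent confounders. Any subset of the variables may be measured before treatment and satisfy distributional parallel trends given their observed and latent causes. We give a graphical criterion, checkable in polynomial time, under which a counterfactual distribution is identified, together with an algorithm that returns the formula. The criterion applies to all interventions on edges, and hence to total, controlled direct, natural direct, and natural indirect effects, in the population or among the treated. Our main result is the converse. If each variable subject to parallel trends has at most one latent parent, of any dimension, then failure of the criterion implies non-identification for all sufficiently large supports. With a single common fixed effect, this holds for all supports, including binary ones. If two latent parents per variable are allowed, deciding identification becomes coNP-hard. For effects on the treated under a common fixed effect, the criterion yields the unique minimal set of variables that must satisfy parallel trends, and this set need not contain the outcome. We also provide a double machine learning estimator for the effects that the criterion identifies.
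\end{abstract}

\noindent{\it Keywords:} Difference-in-differences, mediation, parallel trends, causal graphs, completeness, path-specific effects, double machine learning.

\section{Introduction}\label{sec:intro}

Difference-in-differences (DiD) uses a pre-treatment measurement of a variable to remove the part of its confounding that is constant over time. In mediation analysis (Robins and Greenland, 1992; Pearl, 2001), several variables lie on the causal pathways of interest, and the same unobservable may affect many of them. Huber and Oberh\"ansli (2026) show that this changes the identification problem. In their model with one mediator, parallel trends in the outcome identify all effects if the unobservable does not affect the mediator. If it does, the natural direct effect remains identified, but their results for the total and indirect effects call for a second parallel trends assumption, on the distribution of the mediator. This raises a general question. Given a causal graph and an effect of interest, for which variables are parallel trends needed, and when can no argument identify the effect?

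This paper answers the question for finitely valued variables in two-period panel data. The graph may contain any number of treatments, mediators, treatment-affected covariates, and latent confounders. An arbitrary subset of the variables is measured at baseline and satisfies parallel trends. The target is the distribution of any set of variables under any intervention on the edges of the graph.

Theorem \ref{thm:main} gives a polynomial-time graphical criterion that is always sufficient for identification. It is also necessary if each variable subject to parallel trends has at most one latent parent and the supports are large enough. This latent parent may have any dimension and may be shared with any other variables, and confounding among the remaining variables is unrestricted. In the usual DiD setting of one common fixed effect, necessity holds for all supports. In these cases, the standard operations of graphical identification and one differencing operation therefore identify everything that the assumptions identify. Theorem \ref{thm:hard} shows why a restriction on latent parents is needed. With two of them per variable, deciding identification is coNP-hard, so that no polynomial-time criterion can be complete unless $\mathrm P=\mathrm{NP}$.

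The criterion has direct consequences for study design. Under a common fixed effect that confounds the treatment, each effect on the treated that is defined by an edge intervention on that treatment has a unique minimal set of variables that must satisfy parallel trends. We obtain a closed-form DiD formula for any number of causally ordered, confounded mediators. We also find designs in which a total effect is identified without any pre-treatment outcome, although treatment, mediator, and outcome share a confounder.

Our study is related to work on DiD with intermediate variables, including Deuchert, Huber, and Schelker (2019), Caetano et al.\ (2022), Schenk (2024), Deng, Wei, and Ouyang (2026), and Ban, Chen, and K\'edagni (2026), who also allow for multivariate mediators. Shahn et al.\ (2022), Renson et al.\ (2023), and Dukes et al.\ (2026) treat sequences of treatments. These papers derive sufficient conditions for particular causal structures. Renson, Dukes, and Shahn (2025), Knaus and Pfleiderer (2026), and Rodrigues and Hatfield (2026) use causal diagrams to assess parallel trends in the outcome and to select controls. Ghanem, Sant'Anna, and W\"uthrich (2022) characterize parallel trends in terms of selection mechanisms. We are not aware of an earlier necessary and sufficient condition for identification in general graphs when parallel trends hold for an arbitrary subset of the variables.

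We also build on the graphical theory of identification without parallel trends. There, the approach of Tian and Pearl (2002) was shown to be complete by Shpitser and Pearl (2006) and Huang and Valtorta (2006), and Shpitser (2013) obtained the corresponding criterion for path-specific effects. Our criterion reduces to theirs when no variable is measured at baseline, and our algorithm borrows two of its three operations from this literature. Shpitser, Wood-Doughty, and Tchetgen Tchetgen (2023) extend the algorithm in a different direction, using proxies. The classical completeness proofs let each variable be the parity of its observed and latent parents. Parallel trends forbid this interaction, so that a different construction is required. Ours perturbs an unconfounded model along connected sets of variables, a device also used by Evans (2018), and replaces parity by a random coloring. A hardness result for another extension of the model, context-specific independence, is due to Tikka, Hyttinen, and Karvanen (2019).

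Section \ref{sec:id} states the assumptions, the criterion, and the main theorem. Section \ref{sec:common} specializes to a common fixed effect, and Section \ref{sec:two} turns to variables with several fixed effects. Section \ref{sec:est} discusses estimation, and Section \ref{sec:conc} sums up. All proofs are in the Appendix.

\section{Identification in general causal graphs}\label{sec:id}

Consider a directed acyclic graph on a finite index set $\V$. Each $j\in\V$ carries a variable $V_j$ with a finite support of at least two points. These variables are the treatments, the mediators, and the post-treatment outcomes. In addition, there are finitely many latent variables of arbitrary dimension. They have no parents, and the graph specifies their children. We write $U$ for the collection of all latent variables and $U_{(j)}$ for the latent parents of $j$. Exogenous covariates are suppressed until Section \ref{sec:est}.

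The variables in a set $S\subseteq\V$ are also measured at baseline, where they take the values $V_{j,0}$. Let $A_j=(V_i)_{i\in\pa(j)}$ collect the observed parents of $j$, and let $A_{j,0}=(V_{i,0})_{i\in\pa(j)\cap S}$. We observe $W=(W_j)_{j\in\V}$, where $W_j=(V_{j,0},V_j)$ for $j\in S$ and $W_j=V_j$ otherwise.

\begin{assumption}{\bf (Structural model without anticipation):}\label{a1}\\
$V_j=f_j(A_j,U_{(j)},\varepsilon_j)$ for $j\in\V$, and $V_{j,0}=f_{j,0}(A_{j,0},U_{(j)},\varepsilon_j)$ for $j\in S$. The latent variables and the errors $\varepsilon_j$ are mutually independent.
\end{assumption}

The errors may have any dimension. Since $\varepsilon_j$ enters both equations, the serial dependence of each variable is unrestricted. Causal links may already operate at baseline and may change over time. Baseline values, however, do not cause later values. Let $p_j(v|a,u)$ and $p_{j,0}(v|a_0,u)$ be the probabilities that $f_j$ and $f_{j,0}$ return $v$ when their parents are set to $a$ and $a_0$ and $U=u$.

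\begin{assumption}{\bf (Distributional parallel trends):}\label{a2}\\
For each $j\in S$, the difference $p_j(v|a,u)-p_{j,0}(v|a_0,u)=\kappa_j(v|a,a_0)$ does not depend on $u$.
\end{assumption}

Assumption \ref{a2} says that the latent parents act as an additive fixed effect on the distribution of $V_j$. It is a structural version of the condition that Huber and Oberh\"ansli (2026, Assumption 6) place on the mediator; see also Sofer et al.\ (2016) and Roth and Sant'Anna (2023). Variables outside $S$ may depend on their latent parents in any way.

\begin{assumption}{\bf (Common support):}\label{a3}\\
$\Pr(W=w)>0$ for every $w$ in the product of the supports.
\end{assumption}

Because $\varepsilon_j$ is independent of $(A_j,A_{j,0},U)$, the trends are identified by
\begin{align}\label{kappa}
\kappa_j(v|a,a_0)=E[I\{V_j=v\}-I\{V_{j,0}=v\}\mid A_j=a,A_{j,0}=a_0],
\end{align}
where $I\{\cdot\}$ is the indicator function.

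Following Shpitser and Tchetgen Tchetgen (2016), an \emph{edge intervention} $\alpha$ assigns to each edge $i\to j$ in some set of edges a value from the support of $V_i$. The potential variable $V_j(\alpha)$ is obtained recursively from $f_j$. The input from a parent $i$ is the assigned value if $i\to j$ is assigned, and $V_i(\alpha)$ otherwise. Our target is the distribution of $V_O(\alpha)$ for a set $O\subseteq\V$. For given supports, it is \emph{identified} if any two models that satisfy Assumptions \ref{a1}--\ref{a3} and yield the same distribution of $W$ also yield the same target.

For example, take the graph $D\to M\to Y$, $D\to Y$ with $O=\{D,Y\}$. Assigning $d'$ to $D\to Y$ gives the distribution of $Y(d',M(d))$ in each group $D=d$. Assigning $d'$ to both edges out of $D$ gives that of $Y(d',M(d'))$. These two counterfactuals determine the total, natural direct, and natural indirect effects on the treated. Controlled direct and dynamic effects arise from assigning both edges into $Y$. Path-specific effects that are not edge interventions are unidentified even without confounding (Avin, Shpitser, and Pearl, 2005; Shpitser and Tchetgen Tchetgen, 2016), and we do not consider them.

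The criterion uses three definitions.
\begin{itemize}
\item The \emph{relevant set} $R$ consists of $O$ and all variables that have a directed path of unassigned edges to $O$.
\item Two variables are \emph{adjacent} if they share a latent parent. A set is \emph{connected} if it is connected under this relation, using only its own members. The \emph{districts} are the maximal connected subsets of $R$.
\item For a district $C$, let $N=C\setminus S$. The \emph{hull} of $C$ is the largest set $H\subseteq\V$ containing $N$ such that $C\cup H$ is connected and every member of $H\setminus N$ has a directed path within $H$ to $N$. These paths may use assigned edges.
\end{itemize}
The hull exists because $N$ has both properties and they are preserved under unions. It is empty if $C\subseteq S$. We say that the \emph{hull criterion} holds if the hull $H$ of every district satisfies the following conditions:
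\begin{enumerate}
\item[(C1)] No assigned edge has both of its ends in $H$.
\item[(C2)] For each $i\notin H$, the edges from $i$ into $H$ are either all unassigned or all assigned the same value.
\end{enumerate}
Without baseline data, these conditions must hold for a hull grown from the whole district. With parallel trends, the hull is grown only from the members of the district that lie outside $S$. The remaining members still count when deciding what is connected.

For necessity, we impose one condition on the graph.

\begin{assumption}{\bf (One fixed effect per differenced variable):}\label{a4}\\
Every member of $S$ that belongs to $O$ or is an ancestor of $O$ has at most one latent parent.
\end{assumption}

Assumption \ref{a4} holds if the fixed effects of different variables may be arbitrarily dependent, as is usual in DiD, because they then form a single latent vector. It does not restrict the latent parents of variables outside $S$.

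\begin{theorem}\label{thm:main}
Consider the models that satisfy Assumptions \ref{a1}--\ref{a3} for a given graph and set $S$.
\begin{enumerate}
\item[(a)] The hull criterion can be checked in polynomial time. If it holds, the distribution of $V_O(\alpha)$ is identified for all finite supports, by the algorithm below.
\item[(b)] Suppose that Assumption \ref{a4} holds and the criterion fails. There is a number $k_0$, depending only on the graph, such that the distribution of $V_O(\alpha)$ is not identified whenever every support has at least $k_0$ points. If there is only one latent variable, one may take $k_0=2$.
\end{enumerate}
\end{theorem}

\noindent Appendix \ref{app:suff} proves part (a), and Appendices \ref{app:pert}--\ref{app:hash} prove part (b).

To describe the algorithm, let $a_j^\alpha(v)$ be the input of $j$ under $\alpha$ when the potential variables equal $v$. Different districts have no latent parent in common, so that
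\begin{align}\label{fact}
\Pr(V_R(\alpha)=v_R)=\prod_C q_C(v_R),\qquad q_C(v_R)=E\Big[\prod_{j\in C}p_j(v_j|a_j^\alpha(v),U)\Big].
\end{align}
Fix a topological order. For a set $T$, let $T_{>i}$ denote its members after $i$, and define $T_{\ge i}$, $T_{<i}$, and $T_{\le i}$ likewise.

\medskip\noindent\textbf{Identification algorithm.} For each district $C$, start with $T=\V$ and two arrays $Q=Q^C=\Pr(W=w)$. Apply the following operations for as long as one of them removes a variable from $T$.
\begin{enumerate}
\item \emph{Summing out.} If $j\in T\setminus C$ has no child in $T$, sum both arrays over $w_j$ and remove $j$.
\item \emph{Differencing.} If $j\in T\cap C\cap S$ has no child in $T$, multiply $Q^C$ by
\[
I\{v_{j,0}=\tilde v_j\}+\kappa_j(\tilde v_j|\tilde a_j,a_{j,0}),
\]
where $\tilde v_j$ and $\tilde a_j$ are new arguments. Then sum both arrays over $w_j$ and remove $j$.
\item \emph{Splitting.} Let $T'$ be the members of $T$ that are not connected to $C$ within $T\cup C$. Divide both arrays by
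$\prod_{i\in T'}\big(\sum_{w_{T_{>i}}}Q\big/\sum_{w_{T_{\ge i}}}Q\big)$
and remove $T'$.
\end{enumerate}
Finally, sum $Q^C$ over the baseline values of the variables left in $T$ and evaluate it at the inputs prescribed by $\alpha$. Under the hull criterion, the result is $q_C$.

\medskip
As in the classical completeness theorems, identification here means identification in all models that satisfy the assumptions. Further conditions on the observed distribution can identify more. For instance, an unconfounded parent of an additively confounded variable may serve as an instrument if it is assumed to be relevant (Wang and Tchetgen Tchetgen, 2018). This is also the main difficulty in proving part (b). A counterexample must carry a discrepancy to $O$ along directed paths, and these paths must not create instruments that reveal it.

\section{Identification under a common fixed effect}\label{sec:common}

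This section assumes that there is one latent variable $U$. Its children are called \emph{confounded}. The criterion then takes a simple form that is exact for all supports.

\begin{proposition}\label{prop:common}
Suppose that $U$ is the only latent variable and that Assumptions \ref{a1}--\ref{a3} hold.
\begin{enumerate}
\item[(a)] Let the treatment $D\in O\setminus S$ be confounded, and let $\alpha$ assign only edges out of $D$. Let $S^*$ be the members of $R$ that are reached by a directed path of confounded variables starting with an assigned edge. The distribution of $V_O(\alpha)$ is identified if and only if $S^*\subseteq S$.
\item[(b)] Let all variables be confounded, and let $\alpha$ be arbitrary. Let $\Gamma$ be the members of $R$ that are reached by a directed path containing an assigned edge. The distribution of $V_O(\alpha)$ is identified if and only if $\Gamma\subseteq S$. In that case, for every function $h$,
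\begin{align}\label{gform}
E[h(V_O(\alpha))]=E\Big[\sum_{v_\Gamma}h(v_O)\prod_{j\in\Gamma}\big\{I\{V_{j,0}=v_j\}+\kappa_j(v_j|a_j^\alpha(v),A_{j,0})\big\}\Big],
\end{align}
where $v_i$ is set to the observed $V_i$ for $i\in R\setminus\Gamma$.
\end{enumerate}
\end{proposition}

Table \ref{tab} lists some examples. The first three rows correspond to the two panels of Figure 1 in Huber and Oberh\"ansli (2026). The third row shows that, within our model, their additional assumption on the mediator cannot be dropped. The last row follows from (C2): in an experiment with a confounded mediator, a baseline mediator cannot replace a baseline outcome.

\begin{table}[t]
\centering\footnotesize
\caption{Variables that must satisfy parallel trends}\label{tab}
\begin{tabular}{llll}
\toprule
Graph & Children of $U$ & Intervention & Minimal $S$\\
\midrule
$D,M,Y$, complete & $D,Y$ & $d'$ on both edges out of $D$ & $\{Y\}$\\
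$D,M,Y$, complete & $D,M,Y$ & $d'$ on $D\to Y$ & $\{Y\}$\\
$D,M,Y$, complete & $D,M,Y$ & $d'$ on both edges out of $D$ & $\{M,Y\}$\\
$D,L,M,Y$, complete & $D,L,M,Y$ & $d'$ on $D\to M$ & $\{M,Y\}$\\
$D,L,M,Y$, complete & $D,L,M,Y$ & $d'$ on all edges out of $D$ & $\{L,M,Y\}$\\
$D\to L\to M\to Y$ & $D,L,Y$ & $d'$ on $D\to L$ & $\{L\}$\\
$D,M,Y$, complete & $M,Y$ & $d'$ on $D\to Y$ & $\{Y\}$\\
\bottomrule
\end{tabular}
\par\smallskip
{\scriptsize Notes: `complete' means that each variable is a parent of all later ones. Throughout, $O=\{D,Y\}$ and $D\notin S$.}
\end{table}

Consider the third row, and suppose that the baseline mediator $M_0$ does not affect the baseline outcome $Y_0$. With $\mu_{d',m}=E[Y-Y_0|D=d',M=m]$, equation \eqref{gform} becomes
\[
E[Y(d',M(d'))|D=d]=E\Big[Y_0+\sum_m\mu_{d',m}\{I\{M_0=m\}+\kappa_M(m|d')\}\Bigm|D=d\Big].
\]
This is the expression behind Proposition 8 of Huber and Oberh\"ansli (2026). The general formula does not follow from theirs by stacking the mediators, because distributional parallel trends do not carry over from components to vectors. For two causally unrelated binary mediators with baseline probabilities $g_1(U),g_2(U)$ and trends $\kappa_1,\kappa_2$, the probability that both equal one changes by $\kappa_1g_2(U)+\kappa_2g_1(U)+\kappa_1\kappa_2$, which generally depends on $U$.

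The sixth row needs no pre-treatment outcome. With $\rho(m|l)=\Pr(M=m|L=l)$, the algorithm gives
\[
E[Y(d')|D=d]=E\Big[Y\sum_l\{I\{L_0=l\}+\kappa_L(l|d')\}\frac{\rho(M|l)}{\rho(M|L)}\Bigm|D=d\Big].
\]
The confounder may enter the outcome in any way. By Proposition \ref{prop:common}(a), parallel trends in the outcome alone would not identify the effect in this graph.

One may ask whether non-identification is confined to exceptional models. When all variables are confounded, it is not.

\begin{proposition}\label{prop:generic}
In the setting of Proposition \ref{prop:common}(b), suppose that $\Gamma\not\subseteq S$. Consider models in which $f_{j,0}$ does not depend on $A_{j,0}$ and in which, with positive probability over $U$, every value of $W$ has positive probability given $U$. For Lebesgue-almost all trends $(\kappa_j)_{j\in S}$, every such model is observationally equivalent to a model with a different distribution of $V_O(\alpha)$.
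\end{proposition}

\section{Identification with several fixed effects per variable}\label{sec:two}

Some models give a differenced variable several independent latent parents. In the graph of Dukes et al.\ (2026), for instance, the outcome level shares one unobserved cause with the treatments and another with the time-varying covariates. For a single outcome, this case reduces to Theorem \ref{thm:main}.

\begin{proposition}\label{prop:outcome}
Let $O=\{y\}\cup O'$ with $y\in S\setminus O'$. Suppose that no member of $O'$ is a descendant of $y$ or is reached by a directed path containing an assigned edge. Let $O^*$ consist of $O'$ and the parents of $y$ along unassigned edges, and let Assumption \ref{a4} hold for $O^*$. Under Assumptions \ref{a1}--\ref{a3}, the distribution of $V_O(\alpha)$ is identified for all finite supports if and only if the hull criterion holds for $O^*$.
\end{proposition}

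In Proposition \ref{prop:outcome}, the outcome may have any number of latent parents. The same freedom for the other variables makes the problem intractable.

\begin{theorem}\label{thm:hard}
It is coNP-hard to decide, given the graph, $S$, $O$, and $\alpha$, whether Assumptions \ref{a1}--\ref{a3} identify the distribution of $V_O(\alpha)$ for all finite supports. This holds even if every variable has at most two latent parents, $O=\{D,Y\}$, and the intervention sets the single treatment $D$ to one value.
\end{theorem}

For $S=\emptyset$, the problem is solvable in polynomial time in every graph. The hardness therefore comes from parallel trends. A differenced variable splits into a part that depends on its observed parents and a part that depends on its latent parents, and identification can hinge on all combinations of these parts.

\section{Estimation}\label{sec:est}

Let Assumptions \ref{a1}--\ref{a3} hold conditional on covariates $X$ that are not affected by the intervention, and let the hull criterion hold. Denote by $p(X)$ the vector of probabilities $\Pr(W=w|X)$. For a function $h$, the algorithm expresses $\psi=E[h(V_O(\alpha))]$ as $E[\Psi(p(X))]$.

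The function $\Psi$ is defined at every strictly positive probability vector $q$. We run the algorithm on $q$, compute the trends from \eqref{kappa}, and fix any superfluous arguments at reference values. All denominators are positive, so $\Psi$ is a smooth rational function. We use the standard one-step score
\[
\phi(W,X;q)=\Psi(q(X))+\nabla\Psi(q(X))'\{\mathbf e_W-q(X)\},
\]
where $\mathbf e_W$ is the unit vector of the observed cell, within the double machine learning (DML) framework of Chernozhukov et al.\ (2018).

\medskip\noindent\textbf{DML algorithm.}
\begin{enumerate}
\item Divide an i.i.d.\ sample of size $n$ into a fixed number of folds of nearly equal size.
\item For each fold, obtain an estimate $\hat p$ of $p$ from the other folds and evaluate $\phi(W,X;\hat p)$ within the fold.
\item Let $\hat\psi$ be the average of these $n$ values.
\end{enumerate}

\begin{proposition}\label{prop:dml}
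In this setting, suppose that all entries of $p$ and of each $\hat p$ are at least $c>0$, and that $\|\hat p-p\|_{L_2}=o_P(n^{-1/4})$. Then $\sqrt n(\hat\psi-\psi)$ converges in distribution to $\mathcal N(0,\mathrm{Var}\,\phi(W,X;p))$.
\end{proposition}

Effects on the treated are obtained by including $I\{D=d\}$ in $h$, dividing by the sample share of the treated, and applying the delta method. The model generally restricts the distribution of $W$, and we do not claim that $\hat\psi$ is efficient.

\section{Conclusion}\label{sec:conc}

The hull criterion determines which edge interventions are identified by distributional parallel trends in a known causal graph. It is exact for all finite supports under a common fixed effect, and for sufficiently large supports when each differenced variable has at most one latent parent. With two latent parents per variable, the decision problem is coNP-hard. The results concern finitely valued variables in linked two-period data, without feedback from baseline values. They leave open which further effects are identified when there are several latent variables and the supports are small.

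\appendix
\section*{Appendix}
\renewcommand{\thesubsection}{\Alph{subsection}}
\numberwithin{equation}{subsection}

\subsection{Sufficiency of the hull criterion}\label{app:suff}

Let $\theta_j(w_j|w_{\pa(j)},u)$ be the probability of $W_j=w_j$ given the parents' values in both periods and $U=u$. Fix a district $C$. Define
\[
Q_T=E\Big[\prod_{j\in T}\theta_j(w_j|w_{\pa(j)},U)\Big],\qquad
Q_T^C=E\Big[\prod_{j\in T}\theta_j(w_j|w_{\pa(j)},U)\prod_{j\in C\setminus T}p_j(\tilde v_j|\tilde a_j,U)\Big].
\]
Since $\theta_j\le1$, we have $Q_T\ge Q_\V=\Pr(W=w)>0$. We claim that the arrays of the algorithm always equal $Q_T$ and $Q^C_T$. This is true at the start.

If $j$ has no child in $T$, then $w_j$ appears only in $\theta_j$. Operations 1 and 2 thus preserve the claim, because $\sum_{w_j}\theta_j=1$ and, by Assumption \ref{a2},
\begin{align}\label{diff}
\sum_{w_j}\theta_j(w_j|w_{\pa(j)},U)\big\{I\{v_{j,0}=\tilde v_j\}+\kappa_j(\tilde v_j|\tilde a_j,a_{j,0})\big\}=p_j(\tilde v_j|\tilde a_j,U).
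\end{align}
In operation 3, $T'$ shares no latent parent with $(T\cup C)\setminus T'$. Hence $Q_T=Q_{T'}Q_{T\setminus T'}$ and $Q^C_T=Q_{T'}Q^C_{T\setminus T'}$. Summing in reverse topological order gives
$\sum_{w_{T_{>i}}}Q_T=Q_{T_{\le i}}=Q_{T'_{\le i}}Q_{T_{\le i}\setminus T'}$,
and likewise for $T_{<i}$. For $i\in T'$, the ratio in the algorithm is therefore $Q_{T'_{\le i}}/Q_{T'_{<i}}$. The product of these ratios is $Q_{T'}$, which proves the claim.

No operation removes a member of $H$. Indeed, operations 1 and 2 do not apply to $N$, every member of $H\setminus N$ has a child in $H$, and $C\cup H$ is connected. When the algorithm stops, $T\cup C$ is connected and every member of $T\setminus N$ has a child in $T$, hence a path within $T$ to $N$. Thus $T=H$. The set $T$ shrinks at each step, so the hull and the criterion are computed in polynomial time.

Summing over the baseline values in $H$, in reverse topological order, replaces each $\theta_j$ by $p_j$. This identifies
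\begin{align}\label{final}
E\Big[\prod_{j\in H}p_j(v_j|v_{\pa(j)},U)\prod_{j\in C\setminus H}p_j(\tilde v_j|\tilde a_j,U)\Big]
\end{align}
at all arguments. By (C1), every member of $H\setminus N$ has an unassigned path to $N$, so $H\subseteq R$. As $C\cup H$ is connected, $H\subseteq C$. By (C1), the edges within $H$ transmit the values $v_i$. By (C2), each $i\notin H$ sends a single input to $H$, which we substitute for $v_i$ in the first product. The arguments $\tilde v_j,\tilde a_j$ are free. Therefore \eqref{final} gives $q_C$, and \eqref{fact} proves Theorem \ref{thm:main}(a). \qed

\subsection{Perturbations of an unconfounded model}\label{app:pert}

In all counterexamples, baseline values do not depend on baseline parents. For each $j\in S$, fix an array $K_j(v|a)$ with $\sum_vK_j(v|a)=0$.

A \emph{table} for $j$ is a real array $\theta(w|a)$ whose sum over $w$ does not depend on $a$. This sum is its \emph{mass} $m(\theta)$. For $j\in S$, we also require that for some function $g$,
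\begin{align}\label{table}
\sum_v\theta(v_0,v|a)=g(v_0),\qquad\sum_{v_0}\theta(v_0,v|a)=g(v)+m(\theta)K_j(v|a).
\end{align}
The tables for $j$ form a vector space. A \emph{mechanism} is a strictly positive table of mass one. Any choice of mechanisms $\theta_j$ as functions of $U_{(j)}$ defines a model that satisfies Assumptions \ref{a1}--\ref{a3} with $\kappa_j=K_j$: use $\varepsilon_j$ to draw first $V_{j,0}$ from $g$ and then $V_j$ given $V_{j,0}$ and $a$.

The observed distribution and the mean of $h(V_O(\alpha))$ are linear functions of the tensor $\Theta=E[\bigotimes_j\theta_j]$. On products of tables, these functions are
\[
\Obs\Big(\bigotimes_j\theta_j\Big)(w)=\prod_j\theta_j(w_j|v_{\pa(j)}),\qquad
\Tar_h\Big(\bigotimes_j\theta_j\Big)=\sum_wh(v_O)\prod_j\theta_j(w_j|a^\alpha_j(v)).
\]

\begin{lemma}\label{lem:pert}
Let $b_j$ be mechanisms and let $\Lambda=\sum_r\bigotimes_j\lambda_{j,r}$ be a finite sum of products of tables. Suppose that there are sets $B_r$ and $J_r$ with the following properties:
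\begin{enumerate}
\item[(i)] $B_r$ is connected, and $m(\lambda_{j,r})=0$ for $j\in B_r$.
\item[(ii)] Every member of $J_r$ is adjacent to a member of $B_r$.
\item[(iii)] $\lambda_{j,r}=b_j$ for $j\notin B_r\cup J_r$.
\item[(iv)] The sets $B_r$ have a common element, and no $J_r$ meets any $B_{r'}$.
\end{enumerate}
Then for all small $\tau>0$, some model has $\Theta=\bigotimes_jb_j+\tau\Lambda$. Given $\Lambda$, the bound on $\tau$ depends only on a positive lower bound for the entries of the $b_j$. In particular, the target is not identified if $\Obs(\Lambda)=0$ and $\Tar_h(\Lambda)\ne0$ for some $h$.
\end{lemma}

\begin{proof}
Choose a spanning tree of each $B_r$, and attach each $j\in J_r$ to an adjacent member of $B_r$. Take independent uniform signs $\xi_{e,r}$ for the tree edges $e$ and $\xi_{j,r}$ for $j\in J_r$. Each sign is stored in a latent parent common to the two variables concerned. For $j\in\bigcup_rJ_r$ and $i\in\bigcup_rB_r$, set
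\begin{align*}
\theta_j&=b_j+\eta\sum_{r:\,j\in J_r}\xi_{j,r}\{\lambda_{j,r}-m(\lambda_{j,r})b_j\},\\
\theta_i&=b_i+\sum_{r:\,i\in B_r}\tau^{1/|B_r|}\,\lambda_{i,r}\prod_{e\ni i}\xi_{e,r}\prod_{j\in J_r\text{ attached to }i}\{m(\lambda_{j,r})+\xi_{j,r}/\eta\}.
\end{align*}
All other variables keep $b_j$. These are mechanisms if first $\eta$ and then $\tau$ is chosen small.

Expand the product over the variables $i$. A term has nonzero expectation only if each sign $\xi_{e,r}$ appears twice or not at all. The set of variables that contribute their $r$th summand must then be empty or equal to $B_r$. By (iv), it is nonempty for at most one $r$. Finally, $E[\theta_j]=b_j$ and $E[\{m(\lambda_{j,r})+\xi_{j,r}/\eta\}\theta_j]=\lambda_{j,r}$, and the signs of different $j$ are independent. This gives the stated $\Theta$. For the last claim, compare with the model $\theta_j=b_j$.
\end{proof}

Assumption \ref{a4} enters only through the next lemma. It applies to $C$ and to $C\cup H$, whose members all belong to $O$ or are ancestors of $O$.

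\begin{lemma}\label{lem:conn}
Let $T\not\subseteq S$ be connected, and let each member of $T\cap S$ have at most one latent parent. Then $T\setminus S$ is connected, and each member of $T\cap S$ is adjacent to a member of $T\setminus S$.
\end{lemma}

\begin{proof}
The neighbors of a member of $T\cap S$ are adjacent to each other. Such a member is therefore never an interior point of a shortest path in $T$.
\end{proof}

From now on, $C$ is a district whose hull violates (C1) or (C2). In particular, $N\ne\emptyset$.

\subsection{Necessity when $H\setminus S=N$ or there is one latent variable}\label{app:chain}

We call these cases I and II, respectively. Case I uses supports of at least three points, and case II allows all supports.

\emph{Chains.} Suppose that (C1) fails. Extend an assigned edge in $H$ to a directed path within $H$ that ends in $N$. Let $i_0\to j_1$ be the last assigned edge on this path, and let $v^*$ be its value. The \emph{chain} is the part of the path from $j_1$ to the first member of $N$ at or after $j_1$. All its variables lie in $R$. Those before its end lie in $S$. In case I this is immediate, and in case II it holds because they are confounded members of $R$ and hence lie in $C\setminus N$.

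Suppose instead that (C1) holds and (C2) fails. Then $H\subseteq C$, as in Appendix \ref{app:suff}. Some $i_0\notin H$ has an edge to $j_1\in H$ that is assigned a value $v^*$, and an edge to $j_1'\in H$ that is unassigned or assigned another value. Let each member of $H\setminus N$ select a child in $H$. Following these selections from $j_1$ and $j_1'$ until $N$ is reached gives two chains, which may merge.

\emph{A forest.} Let $B=N$ in case I, and let $B$ be the set of chain ends in case II. Start with $B$, the chains and their edges, and the edge $i_0\to j_1'$ if it is present and unassigned. Whenever an included variable outside $O$ has no outgoing edge yet, add an unassigned edge from it to a child in $R$. The result is a forest in which each variable has at most one outgoing edge and all sinks lie in $O$.

Give each variable two distinct values, $\on$ and $\off$. For $i_0$, we require the following:
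\begin{itemize}
\item If (C1) fails in case I, both values differ from $v^*$.
\item If (C1) fails in case II, $\off\ne v^*$. The forest is then a path starting at $j_1$, so it does not contain $i_0$.
\item If (C1) holds and $i_0\to j_1'$ is unassigned, $\on\ne v^*$.
\end{itemize}
For $j$ in the forest, let $e_j(a)$ indicate that all forest parents of $j$ are on. If $j$ is $j_1$ or $j_1'$ and its edge from $i_0$ is assigned, $e_j(a)=1$ also requires that the input from $i_0$ equals the assigned value. Outside the forest, let $e_j=0$.

\emph{Tables.} Put $\delta(v)=I\{v=\on\}-I\{v=\off\}$ and $K_j(v|a)=c\,e_j(a)\delta(v)$ for all $j$, with $c>0$ small. Under $b_j$, the distribution of $V_j$ is the uniform distribution plus $K_j$, and any baseline value is independent and uniform. Define $\Lambda=\bigotimes_j\lambda_j$ as follows.
\begin{itemize}
\item For $j\in B$, use the \emph{contrast table} $e_j(a)\delta(v)$, which has mass zero.
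\item Let $J$ consist of the chain variables other than the ends, together with $i_0$ if (C1) fails and $i_0\notin B$. For $j\in J$, use the \emph{silent table} $I\{v=\off\}+K_j(v|a)$, multiplied by $I\{v_0=\off\}$ if $j\in S$.
\item For all other $j$, use $b_j$.
\end{itemize}
Conditions (i)--(iv) of Lemma \ref{lem:pert} hold. In case I this follows from Lemma \ref{lem:conn} applied to $C\cup H$. In case II it holds because all members of $H$ are children of the latent variable.

\emph{The perturbation is unobservable.} Suppose that $\Obs(\Lambda)(w)\neq0$. Then $e_j=1$ at each chain end. A silent table vanishes at $\on$ unless $e_j=1$. Moving backward, we find that $e_j=1$ along each chain, and so $v_{i_0}=v^*$. If (C1) fails, the table of $i_0$ vanishes at $v^*$. Otherwise, $e_{j_1'}=1$ requires $v_{i_0}\ne v^*$. Both are contradictions, so $\Obs(\Lambda)=0$.

\emph{The perturbation changes the target.} Let $h$ indicate that all sinks are on. Under $\alpha$, the assigned edges carry their assigned values, so $e_j$ only checks the forest parents. Each variable outside the forest contributes the factor one. For $j$ in the forest, the weight that $\lambda_j$ gives to $v_j=\on$ has the form $g_j+c_je_j$. Let $t_j$ be the total weight of the subtree that ends in $j$, and let $o_j$ be its weight on $v_j=\on$. With products over the forest parents $i$ of $j$,
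\begin{align}\label{rec}
t_j=m(\lambda_j)\prod_it_i,\qquad o_j=g_j\prod_it_i+c_j\prod_io_i.
\end{align}
All three kinds of tables have $m(\lambda_j)\ge0$, $g_j\ge0$, and $c_j>0$. By induction, $t_j\ge0$ and $o_j>0$. Since $\Tar_h(\Lambda)$ is the product of $o_j$ over the sinks, it is positive. Lemma \ref{lem:pert} proves non-identification. \qed

\subsection{Necessity when $H\setminus S\ne N$}\label{app:hash}

Let $Z=H\setminus(S\cup N)\neq\emptyset$. By Lemma \ref{lem:conn}, both $N$ and $N\cup Z$ are connected, and each member of $H\cap S$ is adjacent to $N\cup Z$. Some $z_0\in Z$ is adjacent to $N$. It does not belong to $R$, since it would otherwise belong to $C\setminus S=N$.

The proof starts from a perturbation on $N$ that changes the target. It cancels the effect of this perturbation on the data by means of perturbations with mass zero on all of $N\cup Z$. The latter do not change the target because $z_0\notin R$.

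\medskip\noindent\textbf{Step 1: A coarse model.} Let each member of $H\setminus N$ select a child in $H$. Let $H'$ consist of $N$ and the variables visited when following these selections from $Z$, including $Z$ itself. The members of $H'$ that select $j$ are the \emph{feeders} of $j$. Thus $H'$ is a union of trees whose roots are the members of $N$, and each member of $H'\cap S$ has a feeder.

Variable $j$ receives the coarse support $\{\star,1,\dots,k_j\}$ with $k_j\geq2$. Values other than $\star$ are called \emph{ordinary}. Coarse tables depend on the parents only through the vector $s$ of feeder values. Write $s^\star=(\star,\dots,\star)$. For each $j\in H'\cap S$, we choose a map $\chi_j$ from feeder vectors to the coarse support of $j$ such that $\chi_j(s^\star)=\star$ and the following holds.
\begin{quote}
(Box property) For every $s$ and every value $v$, there is a vector $t$ of ordinary values with $t_i\ne s_i$ for all $i$ such that $\chi_j=v$ on all points of $\prod_i\{s_i,t_i\}$ other than $s$.
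\end{quote}

Such a map exists if the $r$ feeders all have the same, sufficiently large, number $k$ of ordinary values. To see this, choose the values of $\chi_j$ independently and uniformly. For each $s$, there are $k-1$ candidates $t$ that differ from $s$ and from each other in every coordinate. Their boxes meet only in $s$. The probability that the property fails is thus at most
\[
(k+1)^r(k_j+1)\big\{1-(k_j+1)^{-(2^r-1)}\big\}^{k-1},
\]
which is below one for large $k$. Resetting $\chi_j(s^\star)$ to $\star$ does no harm, because every point of a box other than $s$ has an ordinary coordinate. Each variable feeds at most one other, so the $k_j$ can be chosen successively from the roots. We take $k_j=2$ wherever there is no constraint.

For $j\in H'\cap S$, set
\[
K_j(v|s)=\tfrac12\big\{I\{\chi_j(s)=v\}-(k_j+1)^{-1}\big\},
\]
and set $K_j=0$ for all other $j$. As before, $b_j$ is the uniform distribution plus $K_j$, with an independent uniform baseline value if $j\in S$.

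\medskip\noindent\textbf{Step 2: Cancellation.} A \emph{configuration} of the subtree ending in $j\in H'$ specifies a value $w_i$ for each of its variables. A variable in $S$ may instead carry the symbol $\dagger$, provided that all its feeders show $\star$. Here a variable \emph{shows} its value $v_i$, and it shows $\star$ if it carries $\dagger$. Let $\Omega_j$ be the set of configurations.

A product of tables is evaluated at a configuration as $\prod_i\theta_i(w_i|s)$, where $s$ lists the values shown by the feeders of $i$ and $\theta_i(\dagger|s^\star)=m(\theta_i)$. Let $\mathcal L_j$ be the span of these functions on $\Omega_j$ over all products in which every variable outside $S$ has mass zero.

\begin{lemma}\label{lem:span}
Let $j\in H'$.
\begin{enumerate}
\item[(a)] If $j\notin S$, then $\mathcal L_j$ contains every function on $\Omega_j$ whose sum over $v_j$ is zero.
\item[(b)] For each ordinary value $t$ of $j$, every function on $\Omega_j$ agrees with some member of $\mathcal L_j$ at all configurations in which $j$ does not show $t$.
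\end{enumerate}
\end{lemma}

\begin{proof}
We use induction from the leaves. Let $\Omega=\prod_i\Omega_i$ and $\mathcal A=\bigotimes_i\mathcal L_i$, taken over the feeders of $j$. Without feeders, $\Omega$ is a point and $\mathcal A=\mathbb R$. The space $\mathcal L_j$ is spanned by the products of members of $\mathcal A$ with tables for $j$, which must have mass zero if $j\notin S$.

Let $\omega\in\Omega$ show $s$, and choose ordinary values $t_i\ne s_i$. Apply (b) to the indicator of each $\omega_i$ and multiply the results. This gives
\begin{align}\label{box}
1_\omega+\varrho_\omega\in\mathcal A,
\end{align}
where $\varrho_\omega$ is supported on configurations that show a point of $\prod_i\{s_i,t_i\}$ other than $s$.

Suppose that $j\notin S$. Multiply \eqref{box} by a table that equals an arbitrary vector with sum zero at $s$ and vanishes at all other feeder vectors. This removes $\varrho_\omega$ and proves (a). Part (b) follows by adjusting the values at $v_j=t$.

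Suppose that $j\in S$, and let $\Omega^\star\subset\Omega$ be the configurations that show $s^\star$. Write $\equiv$ for equality modulo $\mathcal A$. By \eqref{box} and the box property, for every function $F$ on $\Omega$ and every value $v$ there is a function $\Pi_vF\equiv F$ that is supported on $\{\chi_j=v\}\setminus\Omega^\star$.

Let $\zeta$ be a function on $\Omega_j$. Put $\zeta_v(\omega)=\sum_{v_0}\zeta(\omega,v_0,v)$ and $\zeta_\dagger(\omega)=\zeta(\omega,\dagger)$, with $\zeta_\dagger=0$ outside $\Omega^\star$. Define
\[
F'=\zeta_\dagger+\sum_{v\ne t}\Pi_v\big(2\zeta_v-I\{v=\star\}\zeta_\dagger\big),\qquad F=F'-\Pi_tF'.
\]
Then $F\in\mathcal A$, and $F=\zeta_\dagger$ on $\Omega^\star$. Because $\chi_j(s^\star)=\star$, we have for $v\ne t$ that
\[
I\{\chi_j=v\}F=I\{v=\star\}\zeta_\dagger+\Pi_v\big(2\zeta_v-I\{v=\star\}\zeta_\dagger\big)\equiv2\zeta_v.
\]
Hence $K_j(v|\cdot)F\equiv\zeta_v$. It follows that the functions
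\[
F_v=\zeta_v-K_j(v|\cdot)F\quad(v\ne t),\qquad F_t=F-\sum_{v\ne t}F_v
\]
all belong to $\mathcal A$.

For each coarse value $u$, the array $\theta^u(v_0,v|s)=I\{v_0=u\}\{I\{v=u\}+K_j(v|s)\}$ is a table of mass one. Thus $\zeta^*=\sum_uF_u\theta^u$ belongs to $\mathcal L_j$. Its value at $\dagger$ is $F=\zeta_\dagger$. For $v\ne t$, its sum over $v_0$ is $F_v+K_j(v|\cdot)F=\zeta_v$.

It remains to match the individual cells $(v_0,v)$. For fixed $\omega$, the columns $v\ne t$ of the matrix $(\zeta-\zeta^*)(\omega,v_0,v)$ sum to zero. Choose column $t$ so that all rows sum to zero. That column then sums to zero too. Placed at the feeder vector shown by $\omega$, with zeros at all others, this matrix is a table with $g=0$ and mass zero. Its product with \eqref{box} lies in $\mathcal L_j$, is supported on $\omega$, and vanishes at $\dagger$. Adding these products over $\omega$ to $\zeta^*$ proves (b).
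\end{proof}

Let $\Lambda_0$ be the product with the table $I\{v=\star\}-I\{v=1\}$ at each member of $N$ and with $b_j$ elsewhere. Apply Lemma \ref{lem:span}(a) at each root and multiply across the trees. This gives finitely many products $\Lambda_1,\Lambda_2,\dots$, each with mass zero at every member of $N\cup Z$ and with $b_j$ outside $H'$, such that
\begin{align}\label{cancel}
\Lambda=\Lambda_0+\sum_{r\ge1}\Lambda_r\quad\text{evaluates to zero at every configuration of }H'.
\end{align}
The evaluation in \eqref{cancel} omits the common factors outside $H'$.

\medskip\noindent\textbf{Step 3: Transmission to $O$.} Let each member of $R\setminus O$ \emph{report} to one child in $R$ along an unassigned edge. Split the value $\star$ of every variable into two values, $+$ and $-$. Write $\bar v$ for the coarse value of $v$. Let $\sigma(\pm)=\pm1$ and $d(\pm)=1/2$, and let $\sigma=0$ and $d=1$ at ordinary values. Let $\beta_j(a)$ be the product of $\sigma(a_i)$ over the variables $i$ that report to $j$, with the empty product equal to one.

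For a small $\gamma>0$, refine each coarse table $\theta$ to
\begin{align}
&d(v)\,\theta(\bar v|s)\{1+\gamma\sigma(v)\beta_j(a)\}&&\text{if }j\notin S,\label{ref1}\\
&d(v_0)d(v)\,\theta(\bar v_0,\bar v|s)+\tfrac\gamma2\,m(\theta)I\{v_0=1\}\sigma(v)\beta_j(a)I\{s=s^\star\}&&\text{if }j\in S.\label{ref2}
\end{align}
Here $s$ lists the coarse values of the feeders, and $s=s^\star$ is taken to hold if there are none. Refinement is linear and preserves mass. It yields tables in the sense of \eqref{table} for the trends
\[
d(v)K_j(\bar v|s)+\tfrac\gamma2\sigma(v)\beta_j(a)I\{s=s^\star\}.
\]
For small $\gamma$, the refined $b_j$ are mechanisms. We keep the same names for the refined objects.

If the edge selected by a feeder in Step 1 is assigned, we label that feeder's support so that the assigned value is $+$. Larger supports are handled by mapping them onto the constructed ones, respecting this label, and dividing each table entry evenly among the preimages. This preserves all properties used here. It therefore suffices that $k_0\ge\max_jk_j+2$.

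\emph{The perturbation is unobservable.} Fix $w$ and expand the product of the factors \eqref{ref1} and \eqref{ref2} over $H'$. The second term of \eqref{ref2} is nonzero only if $\bar v=\star$ and $s=s^\star$, and it is then a multiple of $\theta(\dagger|s^\star)$. Hence $\Obs(\Lambda_r)(w)$ is a linear combination of evaluations of the coarse $\Lambda_r$ at configurations of $H'$, with coefficients that do not depend on $r$. By \eqref{cancel}, $\Obs(\Lambda)=0$.

\emph{The perturbation changes the target.} Let $h(v_O)=\prod_{j\in O}\sigma(v_j)$. Under $\alpha$, the input of a member of $R$ never involves the value $v_i$ of a variable outside $R$. Summing out the variables outside $R$ in reverse topological order thus gives the product of their masses. Since $z_0\notin R$, we get $\Tar_h(\Lambda_r)=0$ for $r\ge1$.

For $\Lambda_0$, these masses equal one. Sum over the baseline values, and fix the coarse values in $R$. Apart from its own table, the sign of $j$ enters only $h$ if $j\in O$, and otherwise only the table of the variable to which it reports. If the summand contains the factor $\sigma(v_j)$, then only $\bar v_j=\star$ contributes, and the sum over the sign equals
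\[
\gamma\,\theta_j(\star|s)\beta_j\quad\text{if }j\notin S,\qquad\gamma\,m(\theta_j)I\{s=s^\star\}\beta_j\quad\text{if }j\in S,
\]
where $\theta_j$ is the coarse table. This passes a factor $\sigma(v_i)$ to each variable that reports to $j$. Starting from $O$, the argument reaches all of $R$, so only the term with $\bar v_j=\star$ throughout $R$ remains.

In that term, $s=s^\star$ at every member of $R$. An input from a feeder either comes from a member of $R$ or is the assigned value $+$. Moreover, in $\Lambda_0$ we have $m(\theta_j)=1$ for $j\in S$ and $\theta_j(\star|s^\star)>0$ for $j\notin S$. Thus $\Tar_h(\Lambda)=\Tar_h(\Lambda_0)>0$.

Lemma \ref{lem:pert} applies with $B_0=N$ and $J_0=\emptyset$, and with $B_r=N\cup Z$ and $J_r=H'\cap S$ for $r\ge1$. The target is therefore not identified. A graph admits only finitely many choices of $S$, $H'$, and feeders, so $k_0$ can be taken to depend on the graph alone. Together with Appendix \ref{app:chain}, this proves Theorem \ref{thm:main}(b). \qed

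\subsection{Proof of Theorem \ref{thm:hard}}\label{app:hard}

Satisfiability remains NP-hard when every Boolean variable occurs exactly once negated and twice unnegated (cf.\ Tovey, 1984). To obtain this form, replace the occurrences of a variable by distinct copies and link the copies by a cycle of implications. Then reverse the sign of every copy that occurs twice negated.

Given such a formula with $m$ clauses, create variables $D,L,Y\notin S$ and one member of $S$ for each occurrence of a literal. Each negated occurrence has the two unnegated occurrences of the same Boolean variable as its parents, and $Y$ as its child. The remaining edges are $D\to L\to Y$. The latent variables are $U_0,\dots,U_m$. The occurrences in clause $k$ have the latent parents $U_{k-1}$ and $U_k$. In addition, $U_0$ is a parent of $D$, and $U_m$ is a parent of $L$. Let $O=\{D,Y\}$, and assign $d'$ to $D\to L$. We show that the target is identified for all supports exactly when the formula is unsatisfiable.

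\emph{Satisfiable formulas.} Take a satisfying assignment. Let $B$ consist of $D$, $L$, and one true occurrence from each clause. This set is connected. Use supports of three points and the construction of Appendix \ref{app:chain}, with $i_0=D$, $j_1=L$, and $v^*=d'$. The forest consists of all variables and all edges other than $D\to L$, so its sinks are $D$ and $Y$.

Give contrast tables to $D$ and $L$, where both marked values of $D$ differ from $d'$. Give each occurrence in $B$ the table $I\{v_0=v\}\delta(v)$, which satisfies \eqref{table} and has mass zero. All other variables keep $b_j$. The table of $L$ vanishes unless $D=d'$, and that of $D$ vanishes at $d'$. Hence $\Obs(\Lambda)=0$.

In \eqref{rec}, an occurrence in $B$ has $g_j=1$ and $c_j=0$. Its parents, if any, are false occurrences, so they lie outside $B$ and have $t_i=1$. Thus $o_j=1$. For all other variables, $o_j>0$ as before. Lemma \ref{lem:pert} with $J=\emptyset$ shows that the target is not identified.

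\emph{Unsatisfiable formulas.} As $Y$ has no latent parent, its distribution given its parents is identified. It thus suffices to identify
\begin{align}\label{sat}
E\Big[p_D(d|U_0)\,p_L(l|d',U_m)\prod_j\Pr(V_j=v_j|U)\Big],
\end{align}
where $j$ ranges over the negated occurrences. For any fixed $a_0$, Assumption \ref{a2} gives
\[
\Pr(V_j=v|U)=p_{j,0}(v|a_0,U)+\sum_a\kappa_j(v|a,a_0)\prod_{i\in\pa(j)}p_i(a_i|U).
\]
Substitute this into \eqref{sat} and expand. The coefficients are identified by \eqref{kappa}. For each Boolean variable, a term of the expansion contains either the factor of the negated occurrence or the factors of the unnegated ones. It therefore involves exactly the true occurrences of some truth assignment.

Some clause $k$ has no true occurrence. The expectation of the term then splits into two parts. The first involves $p_D$ and the clauses before $k$, and the second involves $p_L$ and the clauses after $k$. The factor $p_{j,0}(v|a_0,U)$ is the conditional mean of $I\{V_j=v\}-\kappa_j(v|A_j,a_0)$ given $U$, and $p_i(a_i|U)$ is that of $I\{V_i=a_i\}$. The statistics that occur in one term depend on disjoint sets of errors. Given $U$, they are thus independent of each other and of $(D,L)$.

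The first part is therefore the mean of $I\{D=d\}$ times its statistics. The second is the mean of $I\{L=l\}$ times its statistics conditional on $D=d'$, because $U_0$ is independent of $(U_k,\dots,U_m)$. Both are identified. \qed

\subsection{Proofs of Propositions \ref{prop:common}--\ref{prop:dml}}\label{app:props}

\begin{proof}[Proof of Proposition \ref{prop:common}]
By Theorem \ref{thm:main}, the criterion is exact for all supports. An unconfounded member of $R$ forms a district whose hull has at most one element, so it satisfies (C1) and (C2). The confounded members of $R$ form the only other district. Its hull consists of $N$ and all variables with a directed path of confounded variables to $N$.

In (a), $D\in N$ and only edges out of $D$ are assigned, so (C2) holds. Condition (C1) says that $S^*$ does not meet $N$. In (b), the hull consists of $N$ and its ancestors, so no edge enters it. Condition (C1) says that $\Gamma$ does not meet $N$.

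To prove \eqref{gform}, note that $V_i(\alpha)=V_i$ for $i\in R\setminus\Gamma$ and that these variables have no ancestor in $\Gamma$. Fix $v_\Gamma$ and integrate over $\varepsilon_j$, $j\in\Gamma$, in reverse topological order. By \eqref{diff}, each factor in braces becomes $p_j(v_j|a_j^\alpha(v),U)$. The product of these factors is the probability of $V_\Gamma(\alpha)=v_\Gamma$ given $U$ and $V_{R\setminus\Gamma}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:generic}]
Here (C1) fails. Take the forest, the indicators $e_j$, and the function $h$ from case II of Appendix \ref{app:chain}, and let $y$ be the end of the chain. Let $a^\off$ be the input in which all parents are off. Then $e_j(a^\off)=0$ for all $j$.

For arbitrary trends $K_j$, $j\in S$, put $g_j(v)=I\{v=\off\}-K_j(v|a^\off)$ and
\[
\lambda_j(v_0,v|a)=g_j(v_0)\{g_j(v)+K_j(v|a)\}.
\]
This is a table of mass one. Give $y$ the contrast table, and give every other $j\notin S$ the table $I\{v=\off\}+e_j(a)\delta(v)$. Let $\Lambda$ be the product of these tables.

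If $\Obs(\Lambda)(w)\ne0$, induction in topological order shows that all variables before $y$ are off. But then the table of $y$ vanishes. Hence $\Obs(\Lambda)=0$ for all trends. Next, $\Tar_h(\Lambda)$ is a polynomial on the vector space of trends. By \eqref{rec}, it is positive at $K_j=c\,e_j\delta$. It therefore vanishes only on a null set.

Given a model as in the statement, choose an event $\mathcal E$ of positive probability, determined by $U$, on which all mechanisms are bounded below by a positive constant. On $\mathcal E$, apply Lemma \ref{lem:pert} with $b_j=\theta_j(U)$, $B=\{y\}$, $J=\V\setminus\{y\}$, and a common $\tau$, appending the signs to $U$. This changes $\Theta$ by $\Pr(\mathcal E)\tau\Lambda$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:outcome}]
Let $A_y(\alpha)$ be the input of $y$ under $\alpha$. We have $V_{O'}(\alpha)=V_{O'}$, and $\varepsilon_y$ is independent of $(V_{O'},A_y,A_y(\alpha),U)$. For any fixed $a_0$, Assumption \ref{a2} gives
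\begin{align*}
\Pr(V_{O'}=v',V_y(\alpha)=v)={}&\Pr(V_{O'}=v',V_y=v)\\
&+E\big[I\{V_{O'}=v'\}\{\kappa_y(v|A_y(\alpha),a_0)-\kappa_y(v|A_y,a_0)\}\big].
\end{align*}
The right-hand side is identified if the distribution of $V_{O^*}(\alpha)$ is.

Conversely, suppose that the criterion fails for $O^*$, and take the two models from Appendix \ref{app:chain} or \ref{app:hash}. The variable $y$ is neither in $O^*$ nor an ancestor of it. In both models, it is therefore independent of all other variables, and no mechanism depends on it. Choose a point $(v',a^*)$ at which the two distributions of $V_{O^*}(\alpha)$ differ, where $a^*$ lists the values of the parents of $y$ along unassigned edges.

In both models, give $y$ an independent uniform baseline value. Let $V_y$ have the uniform distribution plus $c\,\delta(v)$ if these parents equal $a^*$, and the uniform distribution otherwise. The observed distributions remain equal, but the probabilities of $\{V_{O'}=v',V_y(\alpha)=\on\}$ differ.
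\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:dml}]
The probability vectors with entries of at least $c$ form a compact convex set, on which the first two derivatives of $\Psi$ are bounded. By Taylor's theorem,
\[
E[\phi(W,X;q)|X]-\Psi(p(X))=O(|q(X)-p(X)|^2).
\]
Conditional on the other folds, the bias in each fold is thus $o_P(n^{-1/2})$. The score is Lipschitz in $q(X)$, so the conditional variance of $\phi(W,X;\hat p)-\phi(W,X;p)$ is $o_P(1)$. By Chebyshev's inequality, $\hat\psi$ equals the sample mean of $\phi(W,X;p)$ up to $o_P(n^{-1/2})$. The central limit theorem completes the proof.
\end{proof}

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\item Avin, C., Shpitser, I., and Pearl, J. (2005). Identifiability of path-specific effects. \emph{Proceedings of IJCAI}, 357--363.
\item Ban, K., Chen, Z., and K\'edagni, D. (2026). Difference-in-differences models in the presence of time-varying mediators and lagged outcomes. arXiv:2608.18375.
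\item Caetano, C., Callaway, B., Payne, S., and Sant'Anna Rodrigues, H. (2022). Difference in differences with time-varying covariates. arXiv:2202.02903.
\item Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W., and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. \emph{The Econometrics Journal}, 21, C1--C68.
\item Deng, Y., Wei, H., and Ouyang, Z. (2026). Difference-in-differences with a mediator. arXiv:2604.24049.
\item Deuchert, E., Huber, M., and Schelker, M. (2019). Direct and indirect effects based on difference-in-differences with an application to political preferences following the Vietnam draft lottery. \emph{Journal of Business \& Economic Statistics}, 37, 710--720.
\item Dukes, O., Shahn, Z., Robins, J., and Rotnitzky, A. (2026). Difference-in-differences for heterogeneous effects of general treatment strategies accounting for time-varying covariates. arXiv:2610.22113.
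\item Evans, R. J. (2018). Margins of discrete Bayesian networks. \emph{The Annals of Statistics}, 46, 2623--2656.
\item Ghanem, D., Sant'Anna, P. H. C., and W\"uthrich, K. (2022). Selection and parallel trends. arXiv:2203.09001.
\item Huang, Y., and Valtorta, M. (2006). Pearl's calculus of intervention is complete. \emph{Proceedings of UAI}, 217--224.
\item Huber, M., and Oberh\"ansli, S. (2026). Difference-in-differences for mediation analysis using double machine learning. arXiv:2602.23877.
\item Knaus, M. C., and Pfleiderer, H. (2026). Causal graphs for conditional parallel trends. Working paper.
\item Pearl, J. (2001). Direct and indirect effects. \emph{Proceedings of UAI}, 411--420.
\item Renson, A., Dukes, O., and Shahn, Z. (2025). Using causal diagrams to assess parallel trends in difference-in-differences studies. Working paper.
\item Renson, A., Hudgens, M. G., Keil, A. P., Zivich, P. N., and Aiello, A. E. (2023). Identifying and estimating effects of sustained interventions under parallel trends assumptions. \emph{Biometrics}, 79, 2998--3009.
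\item Robins, J. M., and Greenland, S. (1992). Identifiability and exchangeability for direct and indirect effects. \emph{Epidemiology}, 3, 143--155.
\item Rodrigues, D., and Hatfield, L. A. (2026). A formal approach to variable selection in difference-in-differences. arXiv:2605.01114.
\item Roth, J., and Sant'Anna, P. H. C. (2023). When is parallel trends sensitive to functional form? \emph{Econometrica}, 91, 737--747.
\item Schenk, T. D. (2024). Mediation analysis in difference-in-differences designs. Working paper, Aarhus University.
\item Shahn, Z., Dukes, O., Shamsunder, M., Richardson, D., Tchetgen Tchetgen, E., and Robins, J. (2022). Structural nested mean models under parallel trends assumptions. arXiv:2204.10291.
\item Shpitser, I. (2013). Counterfactual graphical models for longitudinal mediation analysis with unobserved confounding. \emph{Cognitive Science}, 37, 1011--1035.
\item Shpitser, I., and Pearl, J. (2006). Identification of joint interventional distributions in recursive semi-Markovian causal models. \emph{Proceedings of AAAI}, 1219--1226.
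\item Shpitser, I., and Tchetgen Tchetgen, E. (2016). Causal inference with a graphical hierarchy of interventions. \emph{The Annals of Statistics}, 44, 2433--2466.
\item Shpitser, I., Wood-Doughty, Z., and Tchetgen Tchetgen, E. (2023). The proximal ID algorithm. \emph{Journal of Machine Learning Research}, 24.
\item Sofer, T., Richardson, D. B., Colicino, E., Schwartz, J., and Tchetgen Tchetgen, E. (2016). On negative outcome control of unobserved confounding as a generalization of difference-in-differences. \emph{Statistical Science}, 31, 348--361.
\item Tian, J., and Pearl, J. (2002). A general identification condition for causal effects. \emph{Proceedings of AAAI}, 567--573.
\item Tikka, S., Hyttinen, A., and Karvanen, J. (2019). Identifying causal effects via context-specific independence relations. \emph{Advances in Neural Information Processing Systems}, 32.
\item Tovey, C. A. (1984). A simplified NP-complete satisfiability problem. \emph{Discrete Applied Mathematics}, 8, 85--89.
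\item Wang, L., and Tchetgen Tchetgen, E. (2018). Bounded, efficient and multiply robust estimation of average treatment effects using instrumental variables. \emph{Journal of the Royal Statistical Society, Series B}, 80, 531--550.
\end{list}}

\end{document}
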